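\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\vb}{\overline{v}}

\title{Price signalling with search costs on a fine price grid: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{h18} studies a duopoly in which consumers pay to see a second price and each firm privately knows whether it is good (high quality, low cost) or bad. His main theorem says that the Intuitive Criterion selects one outcome: good firms charge the bad type's cost, and bad firms one monetary unit more. I give a short, self-contained proof of this conclusion under his standing assumptions, with two amendments. Bad firms avoid the weakly dominated prices at or below their cost, and the monetary unit is below an explicit bound that is smaller than his. Two counterexamples show that the original statement is false and that neither amendment is enough without the other.

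Keywords: Price signalling, consumer search, Intuitive Criterion, discrete prices.

JEL classification: D82, D83, C72.
\end{abstract}

A small cost of comparing prices can give every seller monopoly power. \citet{h18} argues that this power disappears when better sellers have lower costs and quality is private information. A good firm then identifies itself by a low price. Consumers who meet a bad firm look elsewhere, so the bad firms have to compete for them. His Theorem~4 makes this precise for prices on a grid of step $m$. If $m$ is below a threshold $m^*$, it says, then in the unique equilibrium that satisfies the Intuitive Criterion the good type charges the bad type's cost $c_B$ and the bad type charges $c_B+m$.

This paper gives a short proof of that conclusion. I do not prove the statement as printed, because it is false, for two separate reasons. The first is minor. There is another equilibrium in which bad firms price at cost. The source sets that price aside as weakly dominated in its discussion, but not in its definition of equilibrium, so I make the restriction explicit. The second reason is substantial. Even without dominated prices, and with $m$ an arbitrarily small fraction of $m^*$, pooling far above cost can survive the Intuitive Criterion. I therefore replace $m^*$ by a smaller explicit threshold $\hat m$, which is positive whenever $m^*$ is.

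Nothing else is restricted. The model and standing assumptions are those of the source, and mixed and asymmetric equilibria are covered. Existence needs neither threshold. For grids with $m\geq\hat m$, I show that uniqueness in undominated prices can fail only if some profitable bad type always imitates its good type.

The proof looks only at the highest and the lowest price in the market. Demand has a one-line formula at each of these extremes, and the same two formulas give both existence and uniqueness. The remaining step shows that a firm's highest price reveals it as bad. There the Intuitive Criterion says that a good reputation would add little demand, while a direct comparison of buyers says that it would add a lot. These three lemmas take the place of the eight in the source. No cutoff valuation for search is computed. The proof also checks that the equilibrium itself passes the Intuitive Criterion, which the source leaves implicit.

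\subsubsection*{Literature}

The closest work is \citet{h18}, from which I take the model, the equilibrium and the economic plan of separation followed by undercutting. The estimate of the gain from search in Lemma~\ref{lem:top} and the undercutting step come from the proof of his Theorem~4. Adding up the incentive constraints is standard and is his Lemma~1. That one firm's separation gives its rival a profit is observed in the proof of his Lemma~2. I prove everything that I use.

The argument at the lowest price is that of \citet{diamond}. Breaking a pool with a signal just beyond the bad type's willingness to imitate is the method that \citet{ck} apply to the model of \citet{spence}. It is used in \citet{h18} and, with continuous prices and no search cost, in \citet{h19}. \citet{jr} study price signalling in an oligopoly without search costs. What I add is the comparison of buyers and the accounting for the grid in Lemma~\ref{lem:sep}, the joint treatment of existence and uniqueness, and the counterexamples.

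In the journal version, \citet{h21}, cheap talk reveals quality. The 2018 model has no such messages. I have not examined the journal version's proofs, and my statements, including the counterexamples, concern the 2018 version only. I know of no other proof of its theorem.

Section~\ref{sec:model} describes the market. Section~\ref{sec:eq} states the lemmas and the theorem, and Section~\ref{sec:robust} shows why the amendments are needed. The proofs are in the appendices.

\section{A duopoly with private types and costly search}
\label{sec:model}

The firms are $X$ and $Y$. One of them is denoted $i$ and its rival $j$. Independently of the other, each is good ($G$) with probability $\mu_0\in(0,1)$ and otherwise bad ($B$). Only the firm sees its type. Marginal costs are $c_G=0$ and $c_B>0$.

A unit mass of consumers have valuations $v\in[0,\vb]$, with cdf $F$ and a continuous, strictly positive density $f$. Each wants one unit. A bad product is worth $v$ and a good one $h(v)\geq v$, where $h'>1$ and $h(\vb)<\infty$. Everyone is risk-neutral. For a probability $\mu$ of good quality, write
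\[
u_\mu(v):=\mu h(v)+(1-\mu)v,\qquad Q_\mu(x):=\Pr(u_\mu(v)\geq x).
\]
Thus $Q_\mu$ is the demand curve of a monopolist with reputation $\mu$.

The firms simultaneously choose prices in $S_P=\{0,m,\ldots,Nm\}$, where $c_B\in S_P$ and $Nm\geq h(\vb)$. Half of the consumers start at each firm, independently of all types, and see its price. A consumer can then buy, leave, or pay $c_\ell$ to \emph{learn} the other price, after which he can buy from either firm or leave. Put $c_B^+:=c_B+m$. The standing assumptions of the source are maintained throughout:
\begin{enumerate}
\item[(A1)] $m<\min\{c_\ell,\ \mu_0c_B/(1-\mu_0),\ \vb-c_B\}$ and $h(0)\leq c_B^+$;
\item[(A2)] $c_\ell\leq\mu_0(h(c_B^+)-c_B)$;
\item[(A3)] $PQ_1(P)$ is strictly increasing on $[0,c_B^+]$.
\end{enumerate}

Type $\theta$ of firm $i$ sets price $P$ with probability $\sigma_i(\theta)(P)$. It \emph{uses} $P$ if this probability is positive, and the firm uses $P$ if one of its types does. Consumers who see $P$ at firm $i$ believe the firm to be good with probability $\mu_i(P)$. Let $P_j$ be the rival's price, which is random because its type is random and it may mix. The surplus that the rival offers to consumer $v$ is the random variable
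\[
W_j(v):=u_{\mu_j(P_j)}(v)-P_j.
\]
Write $x_+:=\max\{x,0\}$.

\begin{defi}
\label{def:eq}
In an \emph{equilibrium}, each type of each firm uses only prices that maximise its expected profit, beliefs at used prices follow Bayes' rule, and consumers act as follows. A consumer $v$ who starts at $i$ and is offered surplus $w$ there learns if and only if
\begin{equation}
\label{learn}
\E\big[(W_j(v)-w_+)_+\big]\geq c_\ell.
\end{equation}
He then takes the best offer he has seen if its surplus is nonnegative, and resolves a tie in favour of $i$.
\end{defi}

This is Definition~1 of the source in condensed form, up to the choices of the null set of consumers with $w=0$. It implies that a consumer who starts at $i$ ends up buying from $i$ exactly when
\begin{equation}
\label{buy}
w\geq0\quad\text{and}\quad\Big(W_j(v)-w\leq0\ \text{ or }\ \E\big[(W_j(v)-w)_+\big]<c_\ell\Big).
\end{equation}

Let $D_i^\mu(P)$ be the expected demand of firm $i$ when it sets $P$ and the consumers who see this price hold belief $\mu$. Consumers who start at $j$ decide whether to learn before they see $P$, so that decision depends on neither $P$ nor $\mu$. Together with \eqref{buy}, this shows that $D_i^\mu(P)$ weakly increases in $\mu$ and weakly decreases in $P$. Actual demand is $D_i(P):=D_i^{\mu_i(P)}(P)$, and equilibrium profit is $\pi_{i\theta}:=\max_P(P-c_\theta)D_i(P)\geq0$.

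\begin{defi}
\label{def:ic}
A price $P$ is \emph{equilibrium dominated} for type $\theta$ of firm $i$ if $(P-c_\theta)D_i^\mu(P)<\pi_{i\theta}$ for all $\mu\in[0,1]$. An equilibrium fails the \emph{Intuitive Criterion} if some price that a firm does not use is equilibrium dominated for one of its types, while the other type would strictly gain by setting that price and being recognised. Otherwise it satisfies the criterion.
\end{defi}

A bad type never gains by being recognised, since $(P-c_B)D_i^0(P)\leq\max\{0,(P-c_B)D_i(P)\}\leq\pi_{iB}$. So only deviations of the good type matter, as in the source. The uniqueness proof needs one consequence of the criterion:
\begin{equation}
\label{ic}
\text{if }\pi_{iB}>0\text{ and }(P-c_B)D_i^1(P)<\pi_{iB},\text{ then }PD_i^1(P)\leq\pi_{iG}.
\end{equation}
Indeed, such a $P$ is equilibrium dominated for $B$. If it is unused, the criterion applies. If it is used, then only $G$ uses it, so $\mu_i(P)=1$ and $PD_i^1(P)=\pi_{iG}$.

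Finally, call an equilibrium \emph{undominated} if neither bad type uses a price $P\leq c_B$. For a bad type, these prices are weakly dominated by $c_B^+$.

\section{Equilibrium}
\label{sec:eq}

In the \textbf{candidate equilibrium}, both good types set $c_B$ and both bad types set $c_B^+$. The belief is $1$ at prices up to $c_B$ and $0$ at higher prices. Consumers act as in Definition~\ref{def:eq}.

The first two lemmas compute demand at the ends of the price range. They rely only on Bayes' rule and on consumer behaviour, so they apply to a candidate as well as to an equilibrium. At the top, a firm that is thought bad sells only when its rival makes the same offer.

\begin{lemma}
\label{lem:top}
Let $P\geq c_B^+$ and $\mu_i(P)=0$. Suppose that firm $j$ uses no price above $P$ and that its good type does not use $P$. Then every consumer $v\geq P$ who starts at $i$ and sees $P$ learns, and $D_i(P)=\frac12\Pr(P_j=P)\,Q_0(P)$.
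\end{lemma}

At the bottom, a firm that is thought good is a monopolist over its own consumers and also sells to every visitor.

\begin{lemma}
\label{lem:bottom}
Suppose that neither firm uses a price below $p$. Then $D_i^1(P)=\frac12Q_1(P)+L_i$ for all $P\leq p+m$, where $L_i$ is the expected mass of consumers who start at $j$ and learn. Hence $PD_i^1(P)$ is strictly increasing on the prices $P\leq\min\{p+m,c_B^+\}$.
\end{lemma}

Separation requires a fine grid. The threshold of the source and the one used here are, respectively,
\[
m^*:=\min_{c_B\leq x\leq u_{\mu_0}(\vb)-m}x\,\frac{Q_1(x)-Q_{\mu_0}(x)}{Q_{\mu_0}(x)},
\qquad
\hat m:=\min_{c_B\leq x\leq u_{\mu_0}(\vb)}c_B\,\frac{Q_1(x)-Q_{\mu_0}(x)}{Q_1(x)+Q_{\mu_0}(x)}.
\]
Comparing the fractions gives $\hat m\leq m^*$. If $\mu_0h(0)<c_B$, then $Q_1>Q_{\mu_0}$ on both intervals, so both thresholds are positive by continuity. Otherwise $Q_1(c_B)=Q_{\mu_0}(c_B)=1$ and both are zero. The number $\hat m$ depends on neither $m$ nor $c_\ell$. The inequality $m<\hat m$ is equivalent to
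\begin{equation}
\label{fine}
(c_B-m)Q_1(x)>(c_B+m)Q_{\mu_0}(x)\quad\text{for all }x\in[c_B,u_{\mu_0}(\vb)].
\end{equation}

\begin{lemma}
\label{lem:sep}
Consider an equilibrium that satisfies the Intuitive Criterion and has $\pi_{iB}>0$. Let $P$ be the highest price that firm $i$ uses. If the good type of $i$ uses $P$, then $\sigma_i(B)(P)=1$ and $m\geq\hat m$.
\end{lemma}

The idea is that in a pool, the good type earns $c_B$ more than the bad type on each unit sold. By cutting its price until the bad type would no longer follow, it keeps an advantage of at least $c_B-m$ per unit, and earns it on the larger demand of a firm known to be good. Under \eqref{fine}, the extra demand is worth more than the lost $m$.

\begin{thm}
\label{thm:main}
Assume (A1)--(A3).
\begin{enumerate}[(a)]
\item The candidate is an undominated equilibrium and satisfies the Intuitive Criterion.
\item If $m<\hat m$, then every undominated equilibrium that satisfies the Intuitive Criterion has $\sigma_i(G)(c_B)=1=\sigma_i(B)(c_B^+)$ for $i\in\{X,Y\}$.
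\item If $m\geq\hat m$, then every such equilibrium has these prices too, unless some firm's bad type earns a positive profit and puts probability one on a price that the same firm's good type also uses.
\end{enumerate}
\end{thm}

The prices determine beliefs and consumer behaviour on the equilibrium path. So in part (b) the outcome is unique, which is also the sense of uniqueness in the source. Appendix~\ref{app:exist} proves Lemmas~\ref{lem:top} and~\ref{lem:bottom} and part (a). Appendix~\ref{app:proofs} contains the other proofs.

\section{Robustness}
\label{sec:robust}

Theorem~4 of \citet{h18} asserts the conclusion of part (b) with $m^*$ in place of $\hat m$ and without the word `undominated'. Each of the next two propositions contradicts it. Neither is used in the proof of Theorem~\ref{thm:main}.

\begin{prop}
\label{prop:dominated}
Assume (A1)--(A3) and $m<\hat m$. There is an equilibrium satisfying the Intuitive Criterion in which both good types set $c_B-m$ and both bad types set $c_B$.
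\end{prop}

This is the familiar zero-profit equilibrium of Bertrand competition on a grid, played by the bad types. Making the grid finer does not remove it. Conversely, excluding dominated prices does not rescue the threshold $m^*$, or any fixed positive multiple of it.

\begin{prop}
\label{prop:pool}
For every integer $k\geq6$ there is a market satisfying (A1)--(A3), with $c_B=6$, $m=6/k$ and $m^*\geq6/5$, in which pooling of both types of both firms on the price $24k$ is an undominated equilibrium that satisfies the Intuitive Criterion.
\end{prop}

In this market the pooling price is so far above cost that the two types rank deviations almost identically. Some price cuts would attract only the good type, but they all fall between two neighbouring grid points. The proof of Lemma~2 in the source misses this case. It takes a price $P_n$ that is not equilibrium dominated for the bad type, which gives $(P_n-c_B)D_i^1(P_n)\geq\pi_{iB}$. It then uses this inequality with the actual demand $D_i(P_n)$ in place of $D_i^1(P_n)$. In the example, $D_i(P_n)=0$.

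\section{Conclusion}

The near-competitive outcome of \citet{h18} exists and passes the Intuitive Criterion under his standing assumptions. It is the only such outcome when the bad types price above cost and $m<\hat m$. The size of the monetary unit matters beyond the standing assumptions at a single point, where the good type needs a price that the bad type would not copy. I do not claim that $\hat m$ is the largest threshold that guarantees such a price. By part (c) of Theorem~\ref{thm:main}, any other condition that keeps a profitable bad type from pooling completely gives the same uniqueness result.

\appendix
\section{Verification of the candidate equilibrium}
\label{app:exist}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Bayes' rule gives $\E\mu_j(P_j)=\mu_0$, and the hypothesis gives $\E P_j\leq P-\mu_0m$. For $v\geq P$, the left side of \eqref{learn} is therefore at least
\[
\E W_j(v)-(v-P)\geq\mu_0(h(v)-v+m)\geq\mu_0(h(c_B^+)-c_B)\geq c_\ell,
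\]
because $h(v)-v$ increases and (A2) holds. So these consumers learn. Those with $v<P$ do not buy from $i$. For all $v$ we have $W_j(v)\geq v-P$, with equality exactly when $P_j=P$. Thus nobody switches from $j$ to $i$, and $i$ keeps its consumers $v\geq P$ exactly when $P_j=P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bottom}]
No used price gives consumer $v$ a surplus above $h(v)-p\leq h(v)-P+m$. As $m<c_\ell$, condition \eqref{learn} can hold, at either firm, only if $w_+<h(v)-P$. So when $i$ offers the surplus $h(v)-P$, none of its own consumers learn, and all who arrive from $j$ buy from it. This gives the formula, and (A3) gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The beliefs obey Bayes' rule. By Lemma~\ref{lem:top}, demand is zero above $c_B^+$ and equals $\frac12(1-\mu_0)Q_0(c_B^+)$ at $c_B^+$. So $c_B^+$ is optimal for $B$. By Lemma~\ref{lem:bottom} with $p=c_B$, the best price for $G$ among $P\leq c_B$ is $c_B$, which earns at least $\frac12c_BQ_1(c_B)$. This is no less than its profit at $c_B^+$, because $Q_1(c_B)\geq Q_0(c_B^+)$ and, by (A1), $c_B>(1-\mu_0)c_B^+$. The candidate is thus an undominated equilibrium.

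Each unused price is covered by the following fact, which holds in any equilibrium.
\begin{itemize}
\item[($*$)] The Intuitive Criterion cannot fail at a price $P$ if $\mu_i(P)=1$, or if $P$ exceeds a price $q\geq c_B$ used by the bad type of $i$.
\end{itemize}
In the first case $PD_i^1(P)=PD_i(P)\leq\pi_{iG}$. In the second, suppose that $P$ is equilibrium dominated for $B$. Then $(P-c_B)D_i^1(P)<(q-c_B)D_i(q)$, which forces $D_i^1(P)<D_i(q)$. Adding $c_B$ times the second inequality to the first gives $PD_i^1(P)<qD_i(q)\leq\pi_{iG}$.
\end{proof}

\section{Proofs of the remaining results}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Drop the index $i$ from demands and profits. Let $q\leq P$ be any price used by $B$. Since $\pi_B>0$, we have $q>c_B$ and $D(q)>0$. The incentive constraints
\[
PD(P)\geq qD(q),\qquad (q-c_B)D(q)\geq(P-c_B)D(P)
\]
add up to $D(P)\geq D(q)$, and then the second one forces $q=P$. Hence $\sigma_i(B)(P)=1$, the belief $\mu:=\mu_i(P)$ is at most $\mu_0$, and $\pi_G-\pi_B=c_BD(P)$.

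\emph{An upper bound on $D^1(P)$.} Let $p$ be the lowest price with $(p-c_B)D^1(p)\geq\pi_B$. The price $P$ qualifies, so $c_B<p\leq P$. Applying \eqref{ic} to $p-m$ gives
\[
\pi_G\geq(p-m)D^1(p-m)\geq(p-m)D^1(p)\geq\pi_B+(c_B-m)D^1(p).
\]
Since $c_B\geq m$ and $D^1(p)\geq D^1(P)$, it follows that
\begin{equation}
\label{upper}
(c_B-m)D^1(P)\leq c_BD(P).
\end{equation}

\emph{A lower bound on $D^1(P)$.} Suppose that $m<\hat m$. Write $D(P)=H+I$, where $H$ counts the buyers who start at $i$ and $I$ those who come from $j$. Write $D^1(P)=H^1+I^1$ in the same way. A better belief loses no visitors, so $I^1\geq I$. Anyone who switches to $i$ would also have bought from $i$ had he started there, so $H\geq I$. In particular $H>0$.

Fix a realisation of $P_j$ at which some consumer starting at $i$ buys from $i$ under belief $\mu$. Let $t$ be the valuation of such a buyer. I claim that under belief $1$, every consumer $v$ who starts at $i$ and has $h(v)\geq u_{\mu_0}(t)$ buys from $i$. His surplus is $h(v)-P\geq u_\mu(t)-P\geq0$. Moreover, for every belief $\nu$ about the rival,
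\[
u_\nu(v)-h(v)\leq u_\nu(t)-u_\mu(t).
\]
For $v\leq t$ this holds term by term. For $v\geq t$ it holds because the left side, which is $-(1-\nu)(h(v)-v)$, weakly decreases in $v$. So at every price of the rival, the difference $W_j-w$ is no larger for $v$ under belief $1$ than for $t$ under belief $\mu$. Condition \eqref{buy} therefore passes from $t$ to $v$, as claimed.

Let $x\in[P,u_{\mu_0}(\vb)]$ be the infimum of $u_{\mu_0}(t)$ over these buyers $t$. At the fixed $P_j$, the fraction of its own consumers that $i$ serves is at most $Q_{\mu_0}(x)$ under belief $\mu$. By the claim, it is at least $Q_1(x)$ under belief $1$. Apply \eqref{fine} and average over $P_j$, noting that the other realisations add nothing to $H$. This gives $(c_B-m)H^1>(c_B+m)H$, and so
\[
(c_B-m)D^1(P)>(c_B+m)H+(c_B-m)I\geq c_B(H+I)=c_BD(P).
\]
This contradicts \eqref{upper}. Hence $m\geq\hat m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
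Take an undominated equilibrium that satisfies the Intuitive Criterion. Say that a firm \emph{separates at the top} if its good type does not use the firm's highest price. By Lemma~\ref{lem:sep}, if $m<\hat m$ or if the exception in (c) does not occur, then every firm with $\pi_{iB}>0$ separates at the top. I show that this property determines the prices.

\emph{Both bad types earn a profit.} Fix prices $q_X,q_Y\geq c_B^+$ used by the bad types. Consider a valuation $v>c_B^+$; these have positive mass by (A1). If $Y$'s price $q_Y$ offers this consumer no positive surplus, then at prices $(c_B^+,q_Y)$ he buys from $X$ when he starts there. If it does, then at prices $(q_X,q_Y)$ he buys from a firm with the best offer when he starts there. So one of $D_X(c_B^+)$, $D_X(q_X)$, $D_Y(q_Y)$ is positive, and $\pi_{jB}>0$ for some $j$. The highest price of $j$ then carries belief $0$ and is at least $c_B^+$. When $j$ sets it, firm $i$ at price $c_B^+$ keeps all its consumers $v>c_B^+$, whatever they believe. Thus $\pi_{iB}>0$ too, and both firms separate at the top.

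\emph{The highest price is $c_B^+$.} Let $P\geq c_B^+$ be the highest price used by either firm, say by $i$. Neither good type uses it. Lemma~\ref{lem:top} and $\pi_{iB}>0$ give
\[
0<D_i(P)=\tfrac12\alpha Q_0(P),\qquad\text{where }\alpha:=\Pr(P_j=P).
\]
So $j$ also uses $P$, and by Lemma~\ref{lem:top} its consumers $v\geq P$ learn when they see that price. If $i$ sets $P-m$ and $j$ sets $P$, then $i$ has the strictly better offer at any belief. Hence
\[
D_i(P-m)\geq\tfrac12\alpha\,[Q_0(P-m)+Q_0(P)]>2D_i(P),
\]
where strictness follows from $Q_0(P)>0$ and $f>0$. If $P\geq c_B+2m$, this cut at most halves the bad type's margin and so is profitable. Therefore $P=c_B^+$. Both bad types set $c_B^+$, and the good types use only prices up to $c_B$.

\emph{The lowest price is $c_B$.} Let $p$ be the lowest price used by either firm, say by $i$, and suppose that $p<c_B$. Only the good type uses $p$, so by Lemma~\ref{lem:bottom},
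\[
\pi_{iG}=pD_i^1(p)<(p+m)D_i^1(p+m).
\]
But $p+m\leq c_B$ and $\pi_{iB}>0$, so this contradicts \eqref{ic}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dominated}]
Let the belief be $1$ below $c_B$ and $0$ from $c_B$ upwards. By Lemma~\ref{lem:top}, demand is zero above $c_B$, so $c_B$ is optimal for $B$. By Lemma~\ref{lem:bottom}, the best price for $G$ below $c_B$ is $c_B-m$, which earns at least $\frac12(c_B-m)Q_1(c_B)$. The price $c_B$ draws nobody from the rival, so it earns $G$ at most $\frac12c_BQ_0(c_B)\leq\frac12c_BQ_{\mu_0}(c_B)$. This is smaller, by \eqref{fine}. The Intuitive Criterion holds by ($*$).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pool}]
\emph{The market.} Let $T:=24k=4k^2m$, $\mu_0=\frac12$, $h(v)=3v$, $c_\ell=2$ and $\vb=2T+T^2/2$. Take any $N$ with $Nm\geq3\vb$, and let
\[
f(v)=\begin{cases}1/6,&0\leq v\leq2,\\ 2/(3v^2),&2\leq v\leq T,\\ 2/(3T^2),&T\leq v\leq\vb.\end{cases}
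\]
This function is continuous and positive. Its three pieces have masses $\frac13$, $\frac13-\frac2{3T}$ and $\frac13+\frac2{3T}$, so it is a density. Since $u_{\mu_0}(v)=2v$, we have $Q_1(x)=1-x/18$ on $[0,6]$, and
\[
Q_1(x)=\tfrac13(1+6/x),\qquad Q_{\mu_0}(x)=\tfrac13(1+4/x)\qquad\text{on }[6,T].
\]
Assumptions (A1)--(A3) follow directly, using $m\leq1$.\footnote{A footnote in the source also lists $h(0)>m$. To meet this, add $(2-v)^2/3$ to $h$ on $[0,2]$. Then $h(0)=4/3$, and on $[0,2]$ we have $h'\geq5/3$ and $(h\cdot(1-F))'\geq\frac53\cdot\frac23-1>0$, so (A3) still holds. Both demand curves are unchanged for $x\geq6$, and the rest of the proof is the same.} For $6\leq x<2\vb$,
\[
Q_1(x)-Q_{\mu_0}(x)\geq\int_{x/3}^{x/2}\frac{2}{3v^2}\,dv=\frac2{3x}
\qquad\text{and}\qquad Q_{\mu_0}(x)\leq Q_{\mu_0}(6)=\frac59.
\]
Therefore $m^*\geq6/5>m$.

\emph{The equilibrium.} All types set $T$. The belief is $\frac12$ at $T$, is $1$ at prices $P\leq T-2$, and is $0$ elsewhere. Nobody learns on the equilibrium path, so $D_i(T)=\frac12Q_{\mu_0}(T)$ and
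\[
6\pi_{iG}=T+4,\qquad 6\pi_{iB}=T-2-24/T.
\]
By Lemma~\ref{lem:bottom} with $L_i=0$, for $6\leq P\leq T$,
\[
6PD_i^1(P)=P+6,\qquad 6(P-c_B)D_i^1(P)=P-36/P.
\]
So neither type gains from a price in $[6,T-2]$. Neither does better at a price below $6$ than at $6$. At an unused price $P>T-2$ the belief is $0$. A consumer $v\geq P$ then gains $(2v-T)-(v-P)>T-4>c_\ell$ by switching, so demand is zero. This is therefore an undominated equilibrium.

\emph{The Intuitive Criterion.} By ($*$), only grid prices with $T-2<P<T$ need checking. Both $P$ and $T-2$ are multiples of $2/k$, so $P\geq T-2+2/k$. Also $P>18k$, so $36/P<2/k$. Hence
\[
6(P-c_B)D_i^1(P)=P-36/P>T-2>6\pi_{iB}.
\]
No such price is equilibrium dominated for the bad type, and the criterion is satisfied.
\end{proof}

\end{document}
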